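# The Exponential Window Is Asymptotically Minimax for Spectrum Estimation from $L$-mixing Time-series Data with Estimated Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welch's method leaves the choice of window to the user, and existing error bounds for $L$-mixing data do not single one out. We ask which window is best when the data have standard deviation at most $\sigma$ and mixing sum at most $\Gamma$. The answer is the one-sided exponential window with maximal overlap. From $N$ samples with unknown mean, its error at any given frequency, including bias, is at most $(C_*+o(1))(\ln(3/\nu)/N)^{1/4}$ with probability $1-\nu$, where
$$C_*^4=\tfrac{3456}{3125}\,\sigma_0^3(2\Gamma-\sigma_0)^5,\qquad \sigma_0=\min\{\sigma,\tfrac34\Gamma\}.$$
When $\nu\to0$ at most polynomially fast, no estimator of any kind has a smaller constant. We also characterize the exact constant of other nonnegative windows. For the same guarantee, Bartlett's method asymptotically needs at least 62% more data, and the half-overlapped Hann window at least 23% more. The optimal estimator can be computed online with a first-order filter.

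## I. Introduction

The Bartlett and Welch methods cut a data record into segments, multiply each segment by a window, and average the squared Fourier transforms [1]. Their accuracy depends on the shape of the window, its length, and the overlap.

Lamperski [2] gave finite-sample bounds for these methods with Gaussian and linear sub-Gaussian data. Zheng and Lamperski treated the $L$-mixing processes of Gerencsér [3], first with zero mean [4] and then with estimated mean [5]; see also [6]. They show that an average of $k$ segments lies within $O(1/\sqrt k)$ of its expectation. This bound is the same for every window shape, and the accompanying bias bounds require the whole sequence of mixing coefficients. These results do not say which window to use, or whether a different method could do better.

For twice-differentiable spectra, the quadratic spectral lag window is best among nonnegative lag-window estimators [7]. Among kernels of order below two, which include the Bartlett and exponential kernels, the classical criterion has no optimum [8]. Comparisons among *all* estimators are available for Gaussian data, including pointwise minimax rates [9] and exact constants for integrated squared error [10]. For nonlinear processes there is a detailed limit theory [11], but over many short-memory classes no estimator is uniformly consistent [12]. We know of no earlier result that identifies a window as minimax among all estimators, including the constant, over a class defined by a mixing condition.

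Our contribution is such a result for $L$-mixing data. It covers nonlinear, non-Gaussian, vector-valued processes with unknown means, and its constants do not depend on the dimension. The mechanism is that the mixing sum acts as a budget. A process can spend it at short lags, which raises the variance of the estimator, or at long lags, which raises the bias. We solve the resulting extremal problem exactly.

Several ingredients come from earlier work. First-order filter banks are used in [13], and nearly exponential lag windows in [14]. Matching an estimator to a hardest pair of alternatives follows Donoho [15], and minimax criteria based on small failure probabilities appear in Korostelev [16]. Our block coupling follows the idea of [17], and our testing bound is the tilting argument of [18].

Section II sets up the problem and Section III states the results. Section IV develops the required $L$-mixing properties. Sections V and VI prove the supporting lemmas and the main results. Section VII compares common windows, and Section VIII concludes.

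## II. Problem Setup

### A. Notation

Bold symbols are random. We write $X^\star$ for the conjugate transpose and $j$ for the imaginary unit. Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and $\|\mathbf x\|_{L_q}=(\mathbb E\|\mathbf x\|^q)^{1/q}$. For $f\in L_2[0,\infty)$, set
$$\|f\|_\#=\int_0^\infty\Big(\int_t^\infty f^2\Big)^{1/2}dt .$$

### B. Problem and Algorithm

We observe $\mathbf y[0],\dots,\mathbf y[N-1]$ from a wide-sense stationary process in $\mathbb R^n$ with unknown mean $\mu$. Let $\mathbf x[t]=\mathbf y[t]-\mu$ and
$$R[m]=\mathbb E\big[\mathbf x[t+m]\mathbf x[t]^\top\big],\qquad \Phi(s)=\sum_{m\in\mathbb Z}e^{-j2\pi sm}R[m].$$
Fix $A>0$. The failure probability satisfies $N^{-A}\le\nu<1$. For a tuning constant $\theta>0$, put
$$\ell=\ln(3/\nu),\qquad \psi=(\ell/N)^{1/4},\qquad T=\big\lceil\theta\sqrt{N/\ell}\,\big\rceil .$$
Thus $N\asymp T^2\ell$, $\psi\asymp T^{-1/2}$, and $1\le\ell=O(\ln T)$.

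A *design* is a pair $(v,\kappa)$ with $\kappa\in[0,1]$. The window shape $v:[0,\infty)\to[0,\infty)$ has bounded variation, $\int v^2=1$, and $v(t)=O(e^{-t})$. The design determines the following quantities:

- The segment length is $M=T$ if $v$ vanishes outside $[0,1]$, and $M=\lceil T\ln T\rceil$ otherwise.
- The hop is $K=\max\{1,\lceil\kappa T\rceil\}$, and there are $k=\lfloor(N-M)/K\rfloor+1$ segments. Note that $kK=N+O(M)$.
- The weights $w_m$, $0\le m<M$, are positive multiples of $v(m/T)$ with a common factor chosen so that $\sum w_m^2=1$. Other $w_m$ are zero.

Bartlett's method is $v=1_{[0,1)}$, $\kappa=1$. The *exponential design* is $v(t)=\sqrt2e^{-t}$, $\kappa=0$.

*Batch Algorithm* (as in [5]). Let $\hat{\mathbf y}_i=\sum_m w_me^{-j2\pi ms}\mathbf y[iK+m]$ and $h=\sum_m w_me^{-j2\pi ms}$. Let $\hat{\boldsymbol\mu}_k$ be the average of the $k$ segment means. Then
$$\hat{\boldsymbol\Phi}(s)=\frac1k\sum_{i=0}^{k-1}(\hat{\mathbf y}_i-h\hat{\boldsymbol\mu}_k)(\hat{\mathbf y}_i-h\hat{\boldsymbol\mu}_k)^\star. \tag{1}$$

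*Online Algorithm.* Let $\lambda=e^{-1/T}$, and let $\bar{\boldsymbol\mu}$ be the sample mean. Starting from $\mathbf z[-1]=0$ and $u[-1]=0$, compute
$$\begin{aligned}\mathbf z[t]&=\lambda e^{j2\pi s}\mathbf z[t-1]+\mathbf y[t],\qquad u[t]=\lambda e^{j2\pi s}u[t-1]+1,\\ \hat{\boldsymbol\Phi}(s)&=\frac{1-\lambda^2}{N}\sum_{t=0}^{N-1}(\mathbf z[t]-u[t]\bar{\boldsymbol\mu})(\mathbf z[t]-u[t]\bar{\boldsymbol\mu})^\star.\end{aligned}\tag{2}$$
Besides the filter states, only the running sums of $\mathbf y$, $\mathbf z\mathbf z^\star$, $\bar u\mathbf z$ and $|u|^2$ need to be stored.

### C. Background on $L$-mixing Processes

Let $\mathcal F_t$ be increasing and $\mathcal F_t^+$ decreasing $\sigma$-algebras, with $\mathcal F_t$ independent of $\mathcal F_t^+$. For a process adapted to $\mathcal F$, define
$$\gamma_q(\tau)=\sup_{t\ge\tau}\big\|\mathbf y[t]-\mathbb E[\mathbf y[t]\mid\mathcal F^+_{t-\tau}]\big\|_{L_q},\qquad \Gamma_{d,q}(\mathbf y)=\sum_{\tau\ge0}\gamma_q(\tau).$$
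The process is $L$-mixing if $\Gamma_{d,q}(\mathbf y)$ and $M_q(\mathbf y)=\sup_t\|\mathbf y[t]\|_{L_q}$ are finite for every $q\ge1$. By independence, $\gamma_q(0)=M_q(\mathbf x)$, so $M_q(\mathbf x)\le\Gamma_{d,q}(\mathbf y)$.

Fix $0<\sigma\le\Gamma$ and arbitrary finite numbers $D_q\ge\sqrt q\,\Gamma$. Let $\mathcal P$ be the class of stationary $L$-mixing processes with
$$M_2(\mathbf x)\le\sigma,\qquad \Gamma_{d,2}(\mathbf y)\le\Gamma,\qquad \Gamma_{d,q}(\mathbf y)\le D_q\quad(q>2).$$
The *radius* of an estimator is the best error bound that holds throughout the class:
$$\epsilon_N(\hat{\boldsymbol\Phi},\nu)=\inf\Big\{\epsilon:\ \sup_{\mathbf y\in\mathcal P}\ \sup_s\ \mathbb P\big(\|\hat{\boldsymbol\Phi}(s)-\Phi(s)\|_F>\epsilon\big)\le\nu\Big\}.$$

All bounds below are for $N\ge N_0$. In the upper bounds, $N_0$ and the constants $C$ depend only on $\sigma,\Gamma,(D_q),A,\theta$, the design, and the moment order $q$ where one appears. They do not depend on $n$, $s$, $\nu$, $\mu$ or the process.

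### D. Comparison with the Assumptions from [5]

The bias bound in [5, Prop. 2] contains $\sum_{\tau\ge M}\gamma_2(\tau)$. This does not tend to zero uniformly on $\mathcal P$, because a fixed share of $\Gamma$ can sit at arbitrarily long lags. We assume no decay rate beyond summability.

The high-probability bound [5, Thm. 3] needs polynomial growth in $q$. Here $D_q$ may grow arbitrarily, at the price of the restriction $\nu\ge N^{-A}$. The numbers $D_q$ affect only lower-order terms.

The online algorithm of [5] starts from the mean estimate $0$, so its output is at least $\hat{\mathbf y}_0\hat{\mathbf y}_0^\star/k$ in the semidefinite order. Its radius over unrestricted means is therefore infinite. We use the shift-invariant algorithm (2) instead.

### E. Properties of Windows

The *lag window* of a design is $\rho(t)=\int_0^\infty v(t')v(t'+|t|)\,dt'$. Its variance and bias constants are
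$$V=\begin{cases}\int_{\mathbb R}\rho^2,&\kappa=0,\\ \kappa\sum_{i\in\mathbb Z}\rho(i\kappa)^2,&\kappa>0,\end{cases}\qquad c=\sup\Big\{\int_0^\infty(1-\rho)f:\ f\ge0,\ \|f\|_\#\le1\Big\}.$$
We call $\mathcal E=2c^2V$ the *inefficiency* of the design.

**Proposition 1.** *Every design has $1\le\mathcal E<\infty$. Equality $\mathcal E=1$ holds if and only if $\kappa=0$ and $\rho(t)=e^{-\beta|t|}$ for some $\beta>0$. The exponential design has $c=1/\sqrt2$ and $V=1$.*

Let $\rho_T(m)=\sum_iw_iw_{i+m}$.

**Lemma 1.** *For all integers $m,m'$:*

1. $0\le w_m\le CT^{-1/2}$ *and* $\sum_iw_{m+iK}\le C\sqrt T/K$.
2. $0\le\rho_T(m)\le\min\{1,Ce^{-|m|/T}\}$ *and* $|\rho_T(m)-\rho(m/T)|\le C/T$.
3. $\rho$ *is Lipschitz, and* $|\rho_T(m)-\rho_T(m')|\le C|m-m'|/T$.
4. $K\sum_{i\in\mathbb Z}\rho_T(iK)^2=TV+O(1)$.

Apart from their length and normalization, our analysis of (1) uses only these properties of the weights. They are preserved when the weights are reversed in time.

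## III. Convergence Analysis

Let $\tilde{\mathbf y}_i=\hat{\mathbf y}_i-h\mu$. The estimator with known mean and its expectation are
$$\tilde{\boldsymbol\Phi}(s)=\frac1k\sum_{i<k}\tilde{\mathbf y}_i\tilde{\mathbf y}_i^\star,\qquad \bar\Phi(s)=\sum_m\rho_T(m)e^{-j2\pi sm}R[m].$$

### A. Mean Estimates, Bias and Deviation

**Lemma 2.** *For $\mathbf y\in\mathcal P$ and $q\ge2$, algorithm (1) satisfies $\|\hat{\boldsymbol\Phi}(s)-\tilde{\boldsymbol\Phi}(s)\|_{L_q}\le CT^{-1}\ln T$. So does algorithm (2), with $\tilde{\boldsymbol\Phi}$ formed from the reversed weights of the exponential design.*

Lemma 5 below shows that each $\mathbf y\in\mathcal P$ has Wold coefficients $H[m]$. Define its *gain* by $a=\sum_m\|H[m]\|_F$. Also define
$$G(a)=\inf_{0<g\le\sigma}\frac{a^2+g^2}{2g}=\begin{cases}a,&a\le\sigma,\\ \frac{a^2+\sigma^2}{2\sigma},&a\ge\sigma,\end{cases}\qquad \Delta(a)=\Gamma-G(a).$$
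Here $G(a)$ is the part of the mixing sum needed to produce gain $a$, and $\Delta(a)$ is what remains. We have $\Delta(a)\ge0$ exactly when $a\le\bar a:=\sqrt{\sigma(2\Gamma-\sigma)}$.

**Lemma 3.** *If $\mathbf y\in\mathcal P$ has gain $a$, then $a\le\bar a$ and*
$$\|\Phi(s)-\bar\Phi(s)\|_F\le 2c\,a\Delta(a)\,T^{-1/2}+CT^{-2/3}.$$

**Lemma 4.** *If $\mathbf y\in\mathcal P$ has gain $a$, then for each $s$, with probability at least $1-\frac56\nu$,*
$$\|\tilde{\boldsymbol\Phi}(s)-\bar\Phi(s)\|_F\le2a^2\sqrt{VT\ell/N}+CT^{-11/20}.$$

Up to the rounding of $T$, the two leading terms add to $F(a,\theta)\psi$, where
$$F(a,\theta)=2c\,a\Delta(a)/\sqrt\theta+2a^2\sqrt{V\theta}.$$

### B. Main Results

Set
$$\sigma_0=\min\{\sigma,\tfrac34\Gamma\},\qquad C_*=\Big(\tfrac{3456}{3125}\,\sigma_0^3(2\Gamma-\sigma_0)^5\Big)^{1/4},\qquad \theta_*=\sqrt{\frac{2\Gamma-\sigma_0}{30\,\sigma_0}}.$$

**Theorem 1.** *Let $\theta=\theta_*$. Algorithm (1) with the exponential design and algorithm (2) both satisfy, for all $N\ge N_0$ and $N^{-A}\le\nu<1$,*
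$$\epsilon_N(\hat{\boldsymbol\Phi},\nu)\le C_*\psi+C\psi^{11/10}.$$

**Theorem 2.** *Let $N\to\infty$ and $\nu\to0$ with $\nu\ge N^{-A}$. Every sequence of estimators satisfies*
$$\liminf\ \epsilon_N(\hat{\boldsymbol\Phi},\nu)/\psi\ \ge\ C_*.$$
*This remains true if $\mathcal P$ is restricted to zero-mean Gaussian ARMA(2,1) processes.*

**Theorem 3.** *In the regime of Theorem 2, algorithm (1) with any design and any $\theta>0$ satisfies*
$$\lim\ \epsilon_N(\hat{\boldsymbol\Phi},\nu)/\psi=\max_{0\le a\le\bar a}F(a,\theta).$$
*The minimum of this limit over $\theta$ is $\mathcal E^{1/4}C_*$. Hence a design can attain the minimax constant if and only if $\kappa=0$ and its lag window is exponential. In particular, no design with a compactly supported shape attains it.*

Taking $\sigma=\Gamma$ removes the variance constraint and gives a tuning rule with no unknown parameters.

**Corollary 1.** *If $\sigma=\Gamma$, then in the regime of Theorem 2 the minimax radius is asymptotic to $(9/8)^{3/4}\Gamma^2\psi$. Algorithm (2) with $T=\lceil\sqrt{N/(18\ell)}\rceil$ attains it for every $\Gamma$ simultaneously.*

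**Remark 1.** In this regime, a design needs $N\sim\mathcal E\,C_*^4\,\epsilon^{-4}\ln(1/\nu)$ samples to guarantee error $\epsilon$. So $\mathcal E$ is the factor by which it needs more data than the best possible estimator.

## IV. Variations on Classical $L$-mixing Results

We use two known inequalities. The first is Gerencsér's inequality in the vector form of [5, Cor. 2]. For a zero-mean $L$-mixing process $\mathbf x$ in a finite-dimensional inner product space, complex numbers $c_t$, and $q\ge2$,
$$\Big\|\sum_tc_t\mathbf x[t]\Big\|_{L_q}\le2\Big(2(q-1)M_q(\mathbf x)\Gamma_{d,q}(\mathbf x)\sum_t|c_t|^2\Big)^{1/2}. \tag{3}$$
In particular, $\|\tilde{\mathbf y}_i\|_{L_q}\le C$. For independent zero-mean variables, (3) applies with $\Gamma_{d,q}=M_q$.

The second is Bernstein's inequality in Hilbert space, a consequence of [19, Thm. 3.4]. Let $\mathbf W_b$ be independent and zero-mean, with $\|\mathbf W_b\|\le U$ and $\sum_b\mathbb E\|\mathbf W_b\|^2\le S$. Then
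$$\mathbb P\Big(\Big\|\sum_b\mathbf W_b\Big\|>\sqrt{2S\ell}+\tfrac23U\ell\Big)\le2e^{-\ell}. \tag{4}$$

The next lemma identifies exactly which autocovariances occur in $\mathcal P$.

**Lemma 5.** *Let $\mathbf y$ be stationary and $L$-mixing. There are real matrices $H[m]$, its Wold coefficients, with $R[m]=\sum_{i\ge0}H[i+m]H[i]^\top$ for $m\ge0$ and*
$$g_\tau:=\Big(\sum_{m\ge\tau}\|H[m]\|_F^2\Big)^{1/2}\le\gamma_2(\tau).$$
*Conversely, let $H$ be any sequence with $\sum g_\tau<\infty$, and let $\mathbf e[t]$ be independent standard Gaussian vectors. Then $\sum_mH[m]\mathbf e[t-m]$ is $L$-mixing, with $\gamma_2(\tau)=g_\tau$ and $\gamma_q(\tau)\le\sqrt q\,g_\tau$ for $q\ge2$.*

*Proof.* The variable $\mathbb E[\mathbf x[t]\mid\mathcal F^+_{t-\tau}]$ has mean zero and is independent of $\mathcal F_{t-\tau}$. Subtracting it before conditioning gives $\|\mathbb E[\mathbf x[t]\mid\mathcal F_{t-\tau}]\|_{L_2}\le\gamma_2(\tau)$. The same bound then holds for the linear projection of $\mathbf x[t]$ on the entries of $\mathbf x[0],\dots,\mathbf x[t-\tau]$.

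The norm of this projection depends only on $R$. Let $\mathbf x'$ be a two-sided zero-mean stationary sequence with autocovariance $R$. Letting $t\to\infty$ shows that the projection of $\mathbf x'[0]$ on its past up to time $-\tau$ has norm at most $\gamma_2(\tau)$. This tends to zero, so $\mathbf x'$ has no deterministic part. Wold's decomposition [20] writes $\mathbf x'$ as a causal moving average of its normalized innovations, and the projection then has norm $g_\tau$.

For the converse, let $\mathcal F_t$ and $\mathcal F_t^+$ be generated by $(\mathbf e[i])_{i\le t}$ and $(\mathbf e[i])_{i>t}$. The residual defining $\gamma_q(\tau)$ is the Gaussian vector $\sum_{m\ge\tau}H[m]\mathbf e[t-m]$. ∎

**Lemma 6.** *Let $\alpha_m\ge0$ be square summable and $g_\tau^2=\sum_{m\ge\tau}\alpha_m^2$. For $0\le L<L'\le\infty$,*
$$\Big(\sum_{L\le m<L'}\alpha_m\Big)^2\le g_L\Big(2\sum_{L\le\tau<L'}g_\tau-g_L\Big). \tag{5}$$
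*If also $g_0\le\sigma$ and $\sum g_\tau\le\Gamma$, then*
$$\sum_{m\ge L}\alpha_m\le\Gamma\sqrt{\frac2{L+1}},\qquad \sum_{\tau\ge L}g_\tau\le\Delta\Big(\sum_{m<L}\alpha_m\Big). \tag{6}$$

*Proof.* Let $g'_\tau=g_\tau$ for $\tau<L'$, and $g'_\tau=0$ otherwise. For $m<L'$ we have $\alpha_m^2\le(g'_m-g'_{m+1})(g'_m+g'_{m+1})$. Cauchy–Schwarz gives (5).

The first part of (6) follows from (5) because $g_L\le\Gamma/(L+1)$. Applying (5) on $[0,L)$ gives $\sum_{\tau<L}g_\tau\ge G(\sum_{m<L}\alpha_m)$, which proves the second part. ∎

**Lemma 7.** *Let $0\le t_0<t_1<\cdots$, and let $\mathbf Z_b$ be integrable and $\mathcal F_{t_b}$-measurable. On an extended probability space there are independent $\mathbf Z_b^\circ$, with $\mathbf Z_0^\circ=\mathbf Z_0$, such that for $b\ge1$ and $q\ge1$,*
$$\mathbb E\mathbf Z_b^\circ=\mathbb E\mathbf Z_b,\qquad\|\mathbf Z_b^\circ\|_{L_q}\le\|\mathbf Z_b\|_{L_q},\qquad\|\mathbf Z_b-\mathbf Z_b^\circ\|_{L_q}\le2\|\mathbf Z_b-\mathbf W\|_{L_q}$$
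*for every $\mathcal F^+_{t_{b-1}}$-measurable $\mathbf W$.*

*Proof.* The variable $\mathbf Z_b^+=\mathbb E[\mathbf Z_b\mid\mathcal F^+_{t_{b-1}}]$ has the three displayed properties and is independent of $(\mathbf Z_i)_{i<b}$. Using a fresh uniform variable $\mathbf u_b$, draw $\mathbf Z_b^\circ$ from the conditional law of $\mathbf Z_b^+$ given $(\mathbf Z_i)_{i\le b}$.

Then $((\mathbf Z_i)_{i\le b},\mathbf Z_b^\circ)$ and $((\mathbf Z_i)_{i\le b},\mathbf Z_b^+)$ have the same law, and the former is independent of $(\mathbf u_i)_{i<b}$. So $\mathbf Z_b^\circ$ is independent of $(\mathbf Z_i,\mathbf u_i)_{i<b}$, and hence of $(\mathbf Z_i^\circ)_{i<b}$. ∎

## V. Proofs of Supporting Lemmas

We drop $s$ from the notation. Call a random matrix *negligible* if its $L_q$ norm is $O(T^{-14/25})$ for every $q$. By Markov's inequality with $q$ large, its norm then exceeds $T^{-11/20}$ with probability $o(N^{-A})$.

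### A. Proof of Proposition 1

Let $b(t)=1-e^{-\beta t}$. Take $f\ge0$ with $\|f\|_\#\le1$, and let $g(t)=(\int_t^\infty f^2)^{1/2}$. Then $g$ is absolutely continuous and $f^2=-2gg'$ almost everywhere. Cauchy–Schwarz, integration by parts, and the identity $b+b'/\beta=1$ give
$$\Big(\int bf\Big)^2\le2\int bg\int b(-g')=2\beta\int bg\int\frac{b'}\beta g\le\frac\beta2\Big(\int g\Big)^2\le\frac\beta2. \tag{7}$$
By Lemma 1, every design has $1-\rho(t)\le C(1-e^{-t})$ for $t\ge0$. So $c<\infty$.

The function $f=\sqrt2\beta^{3/2}e^{-\beta t}$ has $\|f\|_\#=1$. With $V_0=\int_{\mathbb R}\rho^2$, Cauchy–Schwarz gives
$$c\ \ge\ \sqrt{2\beta}\Big(1-\beta\int_0^\infty\rho(t)e^{-\beta t}dt\Big)\ \ge\ \sqrt{2\beta}\Big(1-\tfrac12\sqrt{\beta V_0}\Big). \tag{8}$$
Choosing $\beta=1/V_0$ yields $2c^2V_0\ge1$. Since $\rho(0)=1$, equality forces $\rho=e^{-\beta|t|}$. Conversely, that lag window has $V_0=1/\beta$, so $c^2=\beta/2$ by (7) and (8).

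Now let $\kappa>0$, and let $S\ge0$ be the Fourier transform of $\rho$. Parseval's identity gives
$$V=\int_0^{1/\kappa}\Big(\sum_mS(\omega+m/\kappa)\Big)^2d\omega\ \ge\ \int_{\mathbb R}S^2=V_0 .$$
The inequality is strict when $S>0$ everywhere, as it is for an exponential lag window. ∎

### B. Proof of Lemma 1

Let $v_T(t)=v(\lfloor Tt\rfloor/T)$ for $t<M/T$, and $v_T(t)=0$ otherwise. Bounded variation and the choice of $M$ give $\int|v_T-v|\le C/T$. Both functions are bounded, so $\int v_T^2=1+O(1/T)$. Hence $w_m\le CT^{-1/2}e^{-m/T}$. Since $K\le T$, part 1 follows by summing a geometric series.

Part 2 follows from the same bound on $w_m$ and from
$$\rho_T(m)=\frac{\int v_T(t)v_T(t+|m|/T)\,dt}{\int v_T^2}=\rho(m/T)+O(1/T).$$
The function $\rho$ is Lipschitz because $v$ is bounded and has bounded variation. This gives part 3.

If $\kappa>0$, then $|\rho_T(iK)^2-\rho(i\kappa)^2|\le C(1+|i|)e^{-\kappa|i|}/T$. If $\kappa=0$, then $|\rho_T(\lfloor Tt\rfloor)^2-\rho(t)^2|\le Ce^{-|t|}/T$. Summing or integrating gives part 4. ∎

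### C. Proof of Lemma 2

As linear forms in $\mathbf x$, the vectors $\hat{\boldsymbol\mu}_k-\mu$ and $k^{-1}\sum\tilde{\mathbf y}_i$ have coefficients bounded by $C/N$ and $C\sqrt T/N$. By (3), their $L_{2q}$ norms are $O(N^{-1/2})$ and $O(\sqrt{T/N})$. Also $|h|\le C\sqrt T$. Expanding (1) gives $\|\hat{\boldsymbol\Phi}-\tilde{\boldsymbol\Phi}\|_{L_q}\le CT/N\le C/T$.

For (2), let
$$\boldsymbol\zeta_t=\sqrt{1-\lambda^2}\,(\mathbf z[t]-u[t]\mu)=\sqrt{1-\lambda^2}\sum_{m=0}^t\lambda^me^{j2\pi sm}\mathbf x[t-m].$$
We have $\sqrt{1-\lambda^2}\,|u[t]|\le C\sqrt T$, and the linear form $N^{-1}\sum_t\sqrt{1-\lambda^2}\,\overline{u[t]}\boldsymbol\zeta_t$ has coefficients $O(T/N)$. So the same expansion shows that replacing $\bar{\boldsymbol\mu}$ by $\mu$ costs $O(T/N)$ in $L_q$.

Since $\lambda^M\le1/T$, inequality (3) gives
$$\big\|\boldsymbol\zeta_{i+M-1}-e^{j2\pi s(M-1)}\tilde{\mathbf y}_i\big\|_{L_{2q}}\le C/T$$
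for the reversed weights. The first $M-1$ terms, and the change of normalization from $N$ to $k$, cost $O(M/N)=O(T^{-1}\ln T)$. ∎

### D. Proof of Lemma 3

Let $\alpha_m=\|H[m]\|_F$. By Lemma 5, (6) applies. Letting $L\to\infty$ there gives $\Delta(a)\ge0$, so $a\le\bar a$. Also,
$$\|\Phi-\bar\Phi\|_F\le\sum_{m,m'\ge0}\big(1-\rho_T(m-m')\big)\alpha_m\alpha_{m'}.$$
Let $L=\lceil T^{2/3}\rceil$ and $a_0=\sum_{m<L}\alpha_m$. By (6),
$$a-a_0\le CL^{-1/2},\qquad \sum_{m<L}m\alpha_m\le\sum_{i=1}^{L}\sum_{m\ge i}\alpha_m\le C\sqrt L .$$
The terms with $m,m'<L$ therefore contribute at most $C\sqrt L/T$, by part 3 of Lemma 1. The terms with $m,m'\ge L$ contribute at most $C/L$. Both are $O(T^{-2/3})$.

For the mixed terms, let $f(t)=\alpha_{L+\lfloor Tt\rfloor}$. If $m'<L$ and $m=L+\lfloor Tt\rfloor$, then $1-\rho_T(m-m')\le1-\rho(t)+CL/T$. So these terms contribute at most
$$2a_0T\int_0^\infty(1-\rho)f+C\sqrt L/T\ \le\ 2a_0Tc\,\|f\|_\#+CT^{-2/3}.$$
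Since $\int_t^\infty f^2\le T^{-1}g^2_{L+\lfloor Tt\rfloor}$, (6) gives
$$\|f\|_\#\le T^{-3/2}\sum_{\tau\ge L}g_\tau\le T^{-3/2}\Delta(a_0).$$
Finally, $a_0\Delta(a_0)=a\Delta(a)+O(T^{-1/3})$. ∎

### E. Proof of Lemma 4

Let $\mathbf X_i=\tilde{\mathbf y}_i\tilde{\mathbf y}_i^\star-\bar\Phi$.

*Step 1: dependence on the past.* For $0\le t\le iK$, put $\tilde{\mathbf y}_i^+=\mathbb E[\tilde{\mathbf y}_i\mid\mathcal F_t^+]$. By (3) and Hölder's inequality,
$$\|\tilde{\mathbf y}_i\tilde{\mathbf y}_i^\star-\tilde{\mathbf y}_i^+(\tilde{\mathbf y}_i^{+})^\star\|_{L_q}\le Ce_q(iK-t),\qquad e_q(d):=\sum_mw_m\gamma_{2q}(d+m). \tag{9}$$
Collecting the coefficient of each $\gamma_{2q}(\tau)$ and using part 1 of Lemma 1 gives, for any $d\ge0$,
$$K\sum_{i\ge0}e_q(d+iK)\le C\sqrt T. \tag{10}$$

*Step 2: covariances.* We claim that, for every $i$,
$$K\sum_{i'}|\mathbb E\langle\mathbf X_i,\mathbf X_{i'}\rangle|\le T\big(2a^4V+CT^{-1/5}\big). \tag{11}$$
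Put $d=(i'-i)K$. If $d\ge M$, take $t=iK+M-1$. Then $\tilde{\mathbf y}_{i'}^+$ is independent of $\mathbf X_i$, so (9) bounds the term by $Ce_2(d-M+1)$. By symmetry and (10), the terms with $|d|\ge M$ contribute $O(\sqrt T)$ to (11).

For $|d|<M$, write $\boldsymbol\xi=\tilde{\mathbf y}_i$, $\boldsymbol\zeta=\tilde{\mathbf y}_{i'}$ and $Q=\mathbb E[\boldsymbol\xi\boldsymbol\zeta^\top]$. The moment–cumulant formula gives
$$\mathbb E\langle\mathbf X_i,\mathbf X_{i'}\rangle=|\mathbb E\boldsymbol\xi^\star\boldsymbol\zeta|^2+\operatorname{tr}(\bar QQ)+\mathcal K,\qquad \mathcal K=\sum_{l,l'}\operatorname{cum}(\bar{\boldsymbol\xi}_l,\boldsymbol\zeta_l,\boldsymbol\xi_{l'},\bar{\boldsymbol\zeta}_{l'}).$$

Let $r_m=\sum_l\alpha_l\alpha_{l+|m|}$. This bounds both $|\operatorname{tr}R[m]|$ and $\|R[m]\|_F$, and $\sum_mr_m=a^2$. By (6),
$$\sum_mr_m\min\{1,|m|/T\}\le\frac{2a}T\sum_{l=1}^T\sum_{m\ge l}\alpha_m\le CT^{-1/2}.$$
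Because the weights are nonnegative, both $|\mathbb E\boldsymbol\xi^\star\boldsymbol\zeta|$ and $\|Q\|_F$ are at most
$$\sum_mr_m\rho_T(m-d)=a^2\rho_T(d)+O(T^{-1/2}). \tag{12}$$

It remains to bound $\mathcal K$. It is additive over independent summands of $(\boldsymbol\xi,\boldsymbol\zeta)$. It is also real-multilinear in its four arguments and bounded by four times the product of their $L_4$ norms. Hence it is Lipschitz on $L_4$-bounded sets, with a constant independent of $n$.

Cut the union of the two segments into $O(T^{1/4}\ln T)$ intervals of length at most $T^{3/4}$. Let $\mathbf S_b\in\mathbb C^{2n}$ be the contribution of interval $b$ to $(\boldsymbol\xi,\boldsymbol\zeta)$. By (3), $\|\mathbf S_b\|_{L_4}^4\le CT^{-1/2}$. Lemma 7 provides independent $\mathbf S_b^\circ$ with
$$\|\mathbf S_b-\mathbf S_b^\circ\|_{L_4}\le CT^{-1/2}\sum_\tau\gamma_4(\tau)\le CT^{-1/2}.$$
Replacing each $\mathbf S_b$ by $\mathbf S_b^\circ$ and then using additivity gives $|\mathcal K|\le CT^{-1/4}\ln T$.

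Each term with $|d|<M$ is therefore at most $2a^4\rho_T(d)^2+CT^{-1/4}\ln T$. There are at most $3M/K$ such terms, so part 4 of Lemma 1 proves (11).

*Step 3: independent blocks.* Let $B=\lceil T^{9/8}\rceil$, so that $B\ge M$ for large $N$. For $b\ge0$, define
$$\mathbf Z_b=K\!\!\sum_{i<k:\ 0\le iK-b(B+M)<B}\!\!\mathbf X_i,\qquad \mathbf Z_b'=K\!\!\sum_{i<k:\ B\le iK-b(B+M)<B+M}\!\!\mathbf X_i .$$
There are $O(N/B)$ nonempty blocks, and
$$\tilde{\boldsymbol\Phi}-\bar\Phi=\frac1{kK}\sum_b(\mathbf Z_b+\mathbf Z_b'),\qquad\|\mathbf Z_b\|_{L_q}\le CB,\qquad\|\mathbf Z_b'\|_{L_q}\le CM.$$

Let $t_b=(b+1)(B+M)-1$. Then $\mathbf Z_b$ uses only times in $(t_{b-1},t_b]$, and $\mathbf Z_b'$ uses only times in $(t_{b-1}+B,t_b+B]$. Apply Lemma 7 to each family separately. By (9) and (10), each block changes by $O(\sqrt T)$ in $L_q$. The total change in $\tilde{\boldsymbol\Phi}$ is $O(\sqrt T/B)=O(T^{-5/8})$, which is negligible.

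By (3), the independent versions of the $\mathbf Z_b'$ contribute $O(M/\sqrt{NB})=O(T^{-9/16}\ln T)$ in $L_q$. This is also negligible.

*Step 4: concentration.* Let $U=T^{5/4}$, and let $\mathbf W_b$ be $\mathbf Z_b^\circ1\{\|\mathbf Z_b^\circ\|\le U\}$ minus its mean. Then
$$\|\mathbf Z_b^\circ-\mathbf W_b\|_{L_q}\le2U^{-8}\|\mathbf Z_b^\circ\|_{L_{9q}}^9\le CB/T,$$
so truncation has a negligible effect on $\tilde{\boldsymbol\Phi}$. Moreover $\|\mathbf W_b\|\le2U$, and (11) gives
$$\sum_b\mathbb E\|\mathbf W_b\|^2\le\sum_b\mathbb E\|\mathbf Z_b\|^2\le kKT\big(2a^4V+CT^{-1/5}\big).$$
By (4), with probability at least $1-\frac23\nu$,
$$\frac1{kK}\Big\|\sum_b\mathbf W_b\Big\|\le2a^2\sqrt{VT\ell/N}+CT^{-3/5}+CU\ell/N .$$
Since $U\ell/N=O(T^{-3/4})$, adding the negligible terms completes the proof. ∎

## VI. Proofs of Main Results

### A. Proof of Theorem 1

For any design and any $\theta$, Lemmas 2–4 give
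$$\epsilon_N(\hat{\boldsymbol\Phi},\nu)\le\psi\max_{0\le a\le\bar a}F(a,\theta)+C\psi^{11/10}. \tag{13}$$
This also holds for (2), with the constants of the exponential design.

We now find a saddle point of $F$. Let
$$a_*^2=\tfrac35\sigma_0(2\Gamma-\sigma_0),\qquad\Delta_*=\tfrac15(2\Gamma-\sigma_0).$$
If $\sigma\le\frac34\Gamma$, then $a_*\ge\sigma$. Otherwise $a_*=\frac34\Gamma<\sigma$. In both cases, substitution gives
$$\Delta(a_*)=\Delta_*,\qquad a_*G'(a_*)=3\Delta_*,\qquad C_*^4=128\,a_*^6\Delta_*^2,\qquad\theta_*=\frac{\Delta_*}{\sqrt2\,a_*}. \tag{14}$$

By the arithmetic–geometric mean inequality,
$$F(a_*,\theta)\ge4\big(c\sqrt V\,a_*^3\Delta_*\big)^{1/2}=\mathcal E^{1/4}C_*,$$
with equality at $\theta_v=c\Delta_*/(a_*\sqrt V)$. By (14), $\partial_aF(a_*,\theta_v)=0$.

As a function of $\phi=a^2$, the product $a\Delta(a)$ equals $\Gamma\sqrt\phi-\phi$ for $\phi\le\sigma^2$. For $\phi\ge\sigma^2$ it equals $(\Gamma-\sigma/2)\sqrt\phi-\phi^{3/2}/(2\sigma)$. Both pieces are concave, and their derivatives agree at $\sigma^2$. So $F$ is concave in $\phi$, and $a_*$ maximizes $F(\cdot,\theta_v)$. Therefore
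$$\min_{\theta>0}\max_aF(a,\theta)=\max_aF(a,\theta_v)=\mathcal E^{1/4}C_*. \tag{15}$$
For the exponential design, Proposition 1 gives $\mathcal E=1$ and $\theta_v=\theta_*$. ∎

### B. Test Processes

Both lower bounds use the following scalar processes, padded with zeros if $n>1$. Fix $a\in(0,\bar a)$ and $f\ge0$ with $\|f\|_\#\le1$. From here on, constants may also depend on $a$ and $f$.

Let $g=\min\{a,\sigma\}$ and $\varphi=(a^2-g^2)/(a^2+g^2)$. Define
$$H_0[m]=a(1-\varphi)\varphi^m,\qquad H_1[m]=\frac{\Delta(a)}{\sqrt T}\int_{m/T}^{(m+1)/T}f .$$
The sequence $H_0$ sums to $a$. Its $\ell_2$ tails are $g\varphi^\tau$, which sum to $G(a)$.

By Cauchy–Schwarz, the $\ell_2$ tails of $H_1$ are at most $\Delta(a)T^{-1}(\int_{\tau/T}^\infty f^2)^{1/2}$. They are $O(1/T)$ and sum to at most $\Delta(a)+O(1/T)$. By (5), $\sum_mH_1[m]=O(T^{-1/2})$.

By the triangle inequality and Lemma 5, there is a factor $\chi=1-O(1/T)$ such that the zero-mean Gaussian moving averages $\mathbf y_\pm$ with coefficients $\chi(H_0\pm H_1)$ both belong to $\mathcal P$.

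### C. Proof of Theorem 2

Fix $\theta>\theta_*$, and take $a=a_*$ and $f=\sqrt2e^{-t}$. Then $H_1[m]=\Delta_*\sqrt{2/T}\,(1-\lambda)\lambda^m$, so $\mathbf y_\pm$ are ARMA(2,1) processes. By (14), their spectra satisfy
$$\tfrac12\big(\Phi_+(0)-\Phi_-(0)\big)=2\chi^2a_*\Delta_*\sqrt{2/T}=(1+o(1))\sqrt{\theta_*/\theta}\;C_*\psi. \tag{16}$$
We show that no test can distinguish them with both error probabilities at most $\nu$.

*Step 1: the covariance matrices.* Let $\hat H_0,\hat H_1$ be the transfer functions, and set $\Phi_0=\chi^2|\hat H_0|^2$ and $J=\hat H_1/\hat H_0$. Then
$$\Phi_\pm=|1\pm J|^2\Phi_0,\qquad\Phi_+-\Phi_-=4\operatorname{Re}(J)\,\Phi_0,\qquad\sup|J|=O(T^{-1/2}).$$
The filter $J$ is causal. Its coefficients are $J_0=O(T^{-3/2})$ and $J_m=\frac{\lambda-\varphi}{a_*(1-\varphi)}H_1[m-1]$ for $m\ge1$. Hence
$$\int_{-1/2}^{1/2}(4\operatorname{Re}J)^2ds=16J_0^2+8\sum_{m\ge1}J_m^2=(1+o(1))\frac{8\Delta_*^2}{a_*^2T^2}.$$

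The AR(1) innovation polynomials
$$P_0=\frac1{\chi g},\qquad P_m(s)=\frac{e^{j2\pi(m-1)s}(e^{j2\pi s}-\varphi)}{\chi a_*(1-\varphi)}\quad(1\le m<N)$$
are orthonormal in $L_2(\Phi_0\,ds)$. They satisfy $|P_m|^2\Phi_0=1$ for $m\ge1$, and $P_0^2\Phi_0\le C$.

Let $W$ be the matrix whose rows are their coefficients, and let $\Sigma_\pm$ be the covariance matrices of the two samples. Then $W\Sigma_\pm W^\top=I+O(T^{-1/2})$ in operator norm. The entries of $W(\Sigma_+-\Sigma_-)W^\top$ are $\int4\operatorname{Re}(J)P_m\bar P_{m'}\Phi_0$. Bessel's inequality, applied to each row, bounds its squared Frobenius norm by $(N+C)\int(4\operatorname{Re}J)^2$.

So the eigenvalues $1+\delta_i$ of $\Sigma_-^{-1}\Sigma_+$ satisfy
$$\max_i|\delta_i|=O(T^{-1/2}),\qquad\sum_i\delta_i^2\le(1+o(1))\,16\,\ell\,\theta_*^2/\theta^2. \tag{17}$$

*Step 2: the testing error.* Let $p_\pm$ be the densities of the two samples. Put $\Lambda=\ln(p_+/p_-)$ and $\mathcal B=\int\sqrt{p_+p_-}$, and let $\mathbb Q$ have density $\sqrt{p_+p_-}/\mathcal B$. By Jensen's inequality,
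$$\int\min\{p_+,p_-\}=\mathcal B\,\mathbb E_{\mathbb Q}e^{-|\Lambda|/2}\ge\mathcal B\,e^{-\mathbb E_{\mathbb Q}|\Lambda|/2}.$$
Diagonalizing $\Sigma_\pm$ simultaneously gives
$$\ln\mathcal B=\sum_i\Big[\tfrac14\ln(1+\delta_i)-\tfrac12\ln(1+\delta_i/2)\Big]=-\frac{1+o(1)}{16}\sum_i\delta_i^2 .$$

Under $\mathbb Q$, the variable $\Lambda$ has the law of $\sum_i\big[\frac{\delta_i}{2+\delta_i}\mathbf e_i^2-\frac12\ln(1+\delta_i)\big]$, with $\mathbf e_i$ independent standard Gaussians. By (17), its mean is $O(\sum|\delta_i|^3)=o(\ell)$ and its variance is $O(\ell)$. Since $\ell\to\infty$, we have $\mathbb E_{\mathbb Q}|\Lambda|=o(\ell)$. Thus, for large $N$,
$$\int\min\{p_+,p_-\}\ge\exp\big(-\ell(\theta_*^2/\theta^2+o(1))\big)>2\nu .$$

If $\epsilon$ is smaller than the left side of (16), the two events $\|\hat{\boldsymbol\Phi}(0)-\Phi_\pm(0)\|_F\le\epsilon$ are disjoint. The two failure probabilities then add to at least $\int\min\{p_+,p_-\}$, so one of them exceeds $\nu$. Letting $\theta\downarrow\theta_*$ completes the proof. ∎

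### D. Proof of Theorem 3

By (13), (15) and Proposition 1, it suffices to prove $\liminf\epsilon_N/\psi\ge F(a,\theta)$ for each $a\in(0,\bar a)$. Use $\mathbf y_+$ at $s=0$, with any $f$ as in Section VI-B.

All its moving-average coefficients are nonnegative. Keeping only the cross terms and using Lemma 1,
$$\Phi-\bar\Phi\ge2\chi^2\sum_{m,m'}\big(1-\rho_T(m-m')\big)H_1[m]H_0[m']=\frac{2a\Delta(a)}{\sqrt T}\int_0^\infty(1-\rho)f+O(T^{-3/2}). \tag{18}$$

Next, $\tilde{\boldsymbol\Phi}$ has the law of $\sum_m\eta_m\mathbf e_m^2$, where the $\eta_m$ are the eigenvalues of the matrix $k^{-1}(\mathbb E\tilde{\mathbf y}_i\tilde{\mathbf y}_{i'})_{i,i'}$. Take $\alpha=\chi(H_0+H_1)$, which satisfies (6) and sums to $a+O(T^{-1/2})$. Then $\mathbb E\tilde{\mathbf y}_i\tilde{\mathbf y}_{i'}$ equals the sum in (12).

Bounding row sums by Lemma 1 gives $\max\eta_m\le CT/N$. Keeping only the entries with $|i-i'|K<M$ gives
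$$\varsigma^2:=2\sum_m\eta_m^2\ge(1+o(1))\,2a^4VT/N .$$

Let $\mathbf w=(\bar\Phi-\tilde{\boldsymbol\Phi})/(\varsigma\sqrt\ell)$. Since $\sqrt\ell\max\eta_m/\varsigma\to0$, the chi-square moment generating function gives $\ell^{-1}\ln\mathbb Ee^{\ell u\mathbf w}\to u^2/2$ for every real $u$. By the Gärtner–Ellis theorem [21, Thm. 2.3.6], this limit implies $\ell^{-1}\ln\mathbb P(\mathbf w>x)\to-x^2/2$ for $x>0$.

For $x<\sqrt2$, this probability eventually exceeds $2\nu$. By Lemma 2, estimating the mean has a negligible effect. Together with (18), this shows that with probability greater than $\nu$,
$$\frac{\Phi-\hat{\boldsymbol\Phi}}\psi\ge\frac{2a\Delta(a)}{\sqrt\theta}\int_0^\infty(1-\rho)f+\sqrt2\,x\,a^2\sqrt{V\theta}-o(1).$$
Let $x\uparrow\sqrt2$ and take the supremum over $f$. ∎

### E. Proof of Corollary 1

Here $\sigma_0=\frac34\Gamma$, so $C_*^4=\frac{729}{512}\Gamma^8$ and $\theta_*^2=\frac1{18}$. Apply Theorems 1 and 2. ∎

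## VII. Numerical Comparison

The first inequality in (8) gives explicit lower bounds on $\mathcal E$. On $[0,1]$, the rectangular window has $\rho(t)=1-t$. Taking $\beta=\frac54$ gives $c^2\ge\frac85(1-e^{-5/4})^2>0.814$.

On $[0,1]$, the Hann window has
$$\rho(t)=\tfrac13(1-t)(2+\cos2\pi t)+\tfrac1{2\pi}\sin2\pi t .$$
Here $\rho(\frac12)=\frac16$ and $\int_0^1\rho(t)e^{-2t}dt<0.23$. Taking $\beta=2$ gives $c>1.08$.

For the exponential shape with $\kappa>0$, we have $\mathcal E=V=\kappa\coth\kappa$.

| Design | $V$ | Data factor $\mathcal E$ |
|---|---|---|
| Bartlett ($\kappa=1$) | $1$ | at least $1.62$ |
| Hann, half overlap ($\kappa=\frac12$) | $19/36$ | at least $1.23$ |
| Rectangular, maximal overlap ($\kappa=0$) | $2/3$ | at least $1.08$ |
| Exponential, $\kappa=\frac14$ | about $1.021$ | about $1.021$ |
| Exponential, $\kappa=0$ | $1$ | $1$ |

A hop of one quarter of the time constant thus costs only about 2% in data. All of these figures compare asymptotic worst cases over $\mathcal P$. For a particular smooth spectrum, a smooth window can do better.

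## VIII. Conclusion and Future Work

For $L$-mixing data with unknown mean, the variance and the second-order mixing sum determine the best possible high-probability error of a spectrum estimator, including the leading constant. Welch's method attains this error with an exponential window, which can be implemented by a first-order recursion. Within the designs considered here, no other lag window attains it.

The results concern one frequency at a time and a vanishing failure probability. We have not optimized the lower-order term or made its constant explicit. Open questions include the exact constant for fixed $\nu$, the corresponding problem for the maximum error over all frequencies, and the cost of adapting to an unknown ratio $\Gamma/\sigma$.
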